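# REPEATED FORWARD-BACKWARD STEPS AND THE ORDER OF CONVERGENCE OF A VISCOSITY APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrot, Wangkeeree and Kumam gave two viscosity schemes for common solutions of a variational inclusion and a fixed point problem, with one and with two forward-backward steps per iteration. We determine how much the number of steps can change the speed of convergence on one and the same problem. Let $r_m\in[0,1]$ be the order of the error of the $m$-step scheme, measured in powers of the viscosity weight. For a step size $\lambda\in(0,2\alpha)$ and control sequences satisfying a regularity condition, a sequence $\{r_m\}$ arises from some problem if and only if
$$\sup_m r_m\le \frac{4\inf_m r_m}{1+2\inf_m r_m}.$$
For affine problems the exact condition is $\sup_m r_m\le 2\inf_m r_m$. The upper bounds also cover viscosity schemes with slowly changing weights that are assembled from the given mappings by boundedly many compositions and convex combinations. The examples are infinite-dimensional.

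**Key Words and Phrases**: Nonexpansive mapping, variational inclusion, viscosity approximation, forward-backward step, order of convergence, converse theorem.

**2020 Mathematics Subject Classification**: 47H05, 47H09, 47J25, 47J26.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given an $\alpha$-inverse-strongly monotone mapping $A:H\to H$ and a maximal monotone mapping $M:H\to2^H$, we write $VI(H,A,M)$ for the set of solutions of $0\in Au+Mu$. Given also a nonexpansive mapping $S:H\to H$, we consider the problem of finding
$$u\in\Omega:=F(S)\cap VI(H,A,M). \tag{1.1}$$
Two special cases are the following.

(I) If $M$ is the normal cone of a closed convex set $K$, then (1.1) asks for a fixed point of $S$ that solves the classical variational inequality $VI(K,A)$.

(II) If $M=0$ and $A=I-R$ for a strict pseudocontraction $R$, then (1.1) asks for a common fixed point of $S$ and $R$.

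Most methods for (1.1) use the forward-backward mapping $T=(I+\lambda M)^{-1}(I-\lambda A)$. In 2003, Takahashi and Toyoda [16] obtained weak convergence in case (I) with one application of $T$ per iteration. In 2007, Yao and Yao [17] used two such steps and an anchor of Halpern type [6], and obtained strong convergence. In 2008, Zhang, Lee and Chan [18] treated the general problem by
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)STx_n. \tag{1.2}$$
In 2011, Petrot, Wangkeeree and Kumam [11] brought in Moudafi's contraction $f$ [10]. Their Theorems 3.1 and 3.2 concern the cases $m=2$ and $m=1$ of
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nST^mx_n. \tag{1.3}$$
For $\lambda\in(0,2\alpha)$ both schemes converge to the same point under the same control conditions. This leaves open what the second step achieves, and what further steps could achieve.

Existing quantitative results do not answer this question. Residual estimates such as that of Sabach and Shtern [14] hold for every nonexpansive mapping, so they do not distinguish between values of $m$. Comparisons of speed in the manner of Berinde [3] assume contractive behaviour. Suzuki [15] deduced convergence of viscosity schemes from that of Halpern schemes, and Kohlenbach and Pinto [8] made this a transfer of rates, but there the nonexpansive mappings stay the same. Recently, Barros, Guigues, Behling and Santos [1] obtained rates for Halpern iterations with several operator designs under Hölder error bounds.

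The closest ideas come from Lavrentiev regularization. Plato [12] proved converse results for linear accretive operators, and Plato, Mathé and Hofmann [13] showed that passing to the adjoint operator in a source condition can lower the rate. Hofmann, Kaltenbacher and Resmerita [7] derived rates for nonlinear monotone operators from variational source conditions. Our inequality (3.3) is a condition of their type. Here it is a conclusion: we derive it for one mapping from the speed of an iteration built on other mappings.

In this paper we compare the actual errors of different schemes on the same problem, with no error bound or smoothness assumption. For regular control sequences (Definition 2.1), an error $O(\alpha_n^r)$ with $0<r\le1$ for one value of $m$ forces an error $O(\alpha_n^{r/(4-2r)})$ for every other value. We construct problems showing that this exponent is optimal, and we prove that the dependence of the order on $m$ is subject to no other restriction. Thus the second step in [11] can multiply or divide a small positive order by almost four, but never by four. We know of no earlier sharp comparison of this kind for nonexpansive mappings.

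## 2. Preliminaries

Fix $\alpha>0$, $\lambda\in(0,2\alpha)$ and $\rho\in[0,1)$, and put $\mu=1-\rho$. An *instance* consists of $H,A,M,S$ as above with $\Omega\ne\emptyset$, together with a $\rho$-contraction $f:H\to H$. Inverse strong monotonicity means $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. The instance is *affine* if $A$ and $S$ are affine and the graph of $M$ is an affine subspace. We denote by $z$ the unique point with $z=P_\Omega f(z)$.

The letters $c,C$ denote positive constants which may change from line to line. They may depend on the instance, the schemes and the starting points, but not on the running variables. We write $a\asymp b$ for $cb\le a\le Cb$.

For $0<\kappa\le2\alpha$, the mapping $T_\kappa=(I+\kappa M)^{-1}(I-\kappa A)$ is nonexpansive and $F(T_\kappa)=VI(H,A,M)$. The mapping $T=T_\lambda$ is averaged [2, Proposition 26.1], so that
$$\|Tx-z\|^2\le\|x-z\|^2-c\|x-Tx\|^2,\qquad x\in H. \tag{2.1}$$

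**Definition 2.1.** Let $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n\in[0,1)$, and put $t_n=\alpha_n/(1-\beta_n)$. These control sequences are *regular* if

(i) $\alpha_n+\beta_n+\gamma_n=1$,

(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$,

(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$,

(iv) $\displaystyle\limsup_{n\to\infty}\frac{|t_{n+1}-t_n|}{\alpha_nt_n}\le\mu$.

Conditions (i)–(iii) are those of [11]. For constant $\beta_n$ and $\alpha_n=b(n+n_0)^{-a}$, condition (iv) holds with limit zero if $0<a<1$. It also holds if $a=1$ and $b\mu\ge1$. For regular sequences, $t_n\asymp\alpha_n$, $t_{n+1}/t_n\to1$, and $|1/t_{n+1}-1/t_n|$ is bounded.

We write $x_n^{(m)}$ for the sequence (1.3). Under (i)–(iii) it converges strongly to $z$ for $m=1,2$ [11, Theorems 3.1 and 3.2]. The same holds for $m>2$, because replacing $S$ by $ST^{m-2}$ does not change $\Omega$.

**Definition 2.2.** The *order* of the $m$-step scheme on an instance is
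$$r_m=\sup\{r\in[0,1]:\ \|x_n^{(m)}-z\|=O(\alpha_n^r)\}.$$
An error has *exact rate* $\alpha_n^r$ if it is $O(\alpha_n^r)$ but not $o(\alpha_n^r)$.

The restriction $r\le1$ loses nothing unless $f(z)=z$, since (1.3) gives
$$\alpha_n\|f(z)-z\|\le\|x_{n+1}-z\|+\|x_n-z\|.$$

Part (a) of the next lemma is standard (see [11, Lemma 2.6]), and part (b) is a form of Chung's lemma [5].

**Lemma 2.3.** *Let the control sequences be regular, let $e_n\ge0$ and $\kappa>0$, and suppose that $e_{n+1}\le(1-\kappa\alpha_n)e_n+\alpha_nb_n$ for large $n$.*

(a) *If $b_n\to0$, then $e_n\to0$.*

(b) *If $b_n=O(\alpha_n^s)$ and $0<s\mu<\kappa$, then $e_n=O(\alpha_n^s)$.*

*Proof of* (b). Choose $\kappa'\in(s\mu,\kappa)$. For large $n$ we have $b_n\le Ct_n^s$ and, by (iv), $t_{n+1}^s\ge(1-\kappa'\alpha_n)t_n^s$. The inequality $e_n\le Lt_n^s$ therefore propagates from $n$ to $n+1$ as soon as $L(\kappa-\kappa')\ge C$. □

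Each step of (1.3) is a $(1-\mu\alpha_n)$-contraction. Hence (b) shows that $r_m$ does not depend on the starting point.

For a nonexpansive mapping $V$ with $V0=0$, put
$$E_V(x)=\langle x-Vx,x\rangle=\tfrac12\big(\|x\|^2-\|Vx\|^2\big)+\tfrac12\|x-Vx\|^2. \tag{2.2}$$
Both terms on the right are nonnegative. In particular, $\|x-Vx\|^2\le2E_V(x)$.

Let $\mathcal W_0=\{I,S\}\cup\{T_\kappa:0<\kappa\le2\alpha\}$. Let $\mathcal W_{k+1}$ consist of all compositions and all convex combinations of two members of $\mathcal W_k$. All these mappings are nonexpansive and fix $z$. The following lemma compares them with $ST^m$, at the price of moving halfway towards the solution.

**Lemma 2.4.** *Suppose that $z=0$. Let $m\ge1$, $U=ST^m$ and $k\ge0$. There is a constant $C$ such that*
$$E_V(x)\le C\big(E_U(y)+\|y-2x\|^2\big)\qquad(x,y\in H,\ V\in\mathcal W_k). \tag{2.3}$$
*In particular, $E_V(y/2)\le CE_U(y)$.*

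*Proof.* The numbers $\|y\|^2,\|Ty\|^2,\dots,\|T^my\|^2,\|Uy\|^2$ are nonincreasing, and their total drop is at most $2E_U(y)$. By (2.1), $\|T^iy-T^{i+1}y\|^2\le CE_U(y)$ for $0\le i<m$. Since also $\|y-Uy\|^2\le2E_U(y)$, the triangle inequality and (2.2) give
$$E_T(y)+E_S(T^my)+\|y-T^my\|^2\le CE_U(y). \tag{2.4}$$

We first treat $k=0$. The case $V=I$ is trivial. Otherwise put $b=x-Vx$ and define
$$(y',a,\theta)=\begin{cases}(T^my,\ T^my-Uy,\ 1),&V=S,\\ (y,\ y-Ty,\ \kappa/\lambda),&V=T_\kappa.\end{cases}$$
In both cases $0<\theta\le2\alpha/\lambda$ and
$$\langle\theta a-b,\ y'-x-(a-b)\rangle\ge-\tfrac12\|a-b\|^2. \tag{2.5}$$
For $V=S$, this restates nonexpansiveness. For $V=T_\kappa$, we have $a/\lambda-Ay\in M(y-a)$ and $b/\kappa-Ax\in M(x-b)$. Hence
$$\begin{aligned}\langle a/\lambda-b/\kappa,\ y-x-(a-b)\rangle&\ge\langle Ay-Ax,\ y-x-(a-b)\rangle\\&\ge\alpha\|Ay-Ax\|^2-\|Ay-Ax\|\,\|a-b\|\\&\ge-\|a-b\|^2/(4\alpha),\end{aligned}$$
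and multiplication by $\kappa\le2\alpha$ gives (2.5).

Expanding (2.5), we obtain
$$\langle\theta a-b,y'-x\rangle\ge\tfrac12\|b\|^2-\theta\langle a,b\rangle+(\theta-\tfrac12)\|a\|^2\ge\tfrac14\|b\|^2-C\|a\|^2.$$
Put $d=y'-2x$, so that $y'-x=x+d=(y'+d)/2$. Then
$$\begin{aligned}E_V(x)=\langle b,x\rangle&\le\tfrac\theta2\langle a,y'+d\rangle+C\|a\|^2-\tfrac14\|b\|^2-\langle b,d\rangle\\&\le C\big(\langle a,y'\rangle+\|d\|^2\big),\end{aligned}$$
where we used $\|a\|^2\le2\langle a,y'\rangle$. Now (2.4) yields (2.3) for $k=0$.

For the induction step, convex combinations cause no difficulty, because $E_V$ is affine in $V$. For a composition, (2.2) gives
$$E_{V_2V_1}(x)\le2E_{V_1}(x)+2E_{V_2}(V_1x),\qquad \|y-2V_1x\|^2\le2\|y-2x\|^2+16E_{V_1}(x).$$
It remains to apply the induction hypothesis to $V_2$ at $V_1x$ and to $V_1$ at $x$. □

For a nonexpansive mapping $U$ and $v\in H$, the *Browder curve* [4] is the unique solution of
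$$\xi(t)=tv+(1-t)U\xi(t),\qquad0<t<1.$$
We call it *$\Lambda$-regular* if
$$\|\xi(s)-\xi(t)\|\le\Lambda\frac{|s-t|}{t}\|\xi(t)\|\qquad(0<t\le\tfrac14,\ |s-t|\le\tfrac t2).$$
Comparing an explicit iteration with this curve goes back to Halpern [6] and Lions [9].

**Lemma 2.5.** *Let the control sequences be regular and let $x_{n+1}=\alpha_nv+\beta_nx_n+\gamma_nUx_n$. Suppose that $\xi$ is $\Lambda$-regular, does not vanish, and tends to $0$ as $t\to0$. Then $x_n\to0$, and:*

(a) *if $\|\xi(t)\|=O(t^s)$ with $0<s<1$, then $\|x_n\|=O(\alpha_n^s)$;*

(b) $\limsup_n\|x_n\|/\|\xi(t_n)\|>0$;

(c) *if the limit in* (iv) *is zero, then $\|x_n\|/\|\xi(t_n)\|\to1$.*

*Proof.* We consider only large $n$. Put $\xi_n=\xi(t_n)$. This point is fixed by the $n$th step of the iteration. Together with (iv), this gives
$$\|x_{n+1}-\xi_n\|\le(1-\alpha_n)\|x_n-\xi_n\|,\qquad\|\xi_{n+1}-\xi_n\|\le C\alpha_n\|\xi_n\|. \tag{2.6}$$
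Applying Lemma 2.3 to $e_n=\|x_n-\xi_n\|$, we get $x_n\to0$ and (a).

In case (c), the factor $C\alpha_n$ in (2.6) improves to $o(\alpha_n)$. Then $\hat e_n=e_n/\|\xi_n\|$ satisfies $\hat e_{n+1}\le(1-\alpha_n/2)\hat e_n+o(\alpha_n)$, so $\hat e_n\to0$.

Suppose that (b) fails. Given $\varepsilon\in(0,1)$, choose a large $N$ with $\|x_n\|\le\varepsilon\|\xi_n\|$ for $n\ge N$. Put $g_n=\|x_n-\xi_n\|^2-\|\xi_n\|^2$, so that $|g_n|\le3\varepsilon\|\xi_n\|^2$. By (2.6),
$$g_{n+1}=\|x_{n+1}-\xi_n\|^2-\|\xi_n\|^2+2\langle x_{n+1},\xi_n-\xi_{n+1}\rangle\le g_n-(1-C\varepsilon)\alpha_n\|\xi_n\|^2,$$
with $C$ independent of $\varepsilon$. Since $g_n\to0$, for small $\varepsilon$ we obtain $\sum_{n\ge N}\alpha_n\|\xi_n\|^2\le6\varepsilon\|\xi_N\|^2$. But (2.6) also gives
$$\|\xi_N\|^2=\sum_{n\ge N}\big(\|\xi_n\|^2-\|\xi_{n+1}\|^2\big)\le C\sum_{n\ge N}\alpha_n\|\xi_n\|^2.$$
These inequalities are incompatible for small $\varepsilon$. □

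Lemmas 2.3 and 2.5 do not use the condition $\liminf_n\beta_n>0$.

## 3. Main results

We first limit what a modification of (1.3) can gain. Call $\{a_n\}\subset(0,1)$ *slowly changing* if $a_n\asymp s_n$ for a positive null sequence $\{s_n\}$ with $\sup_n|1/s_{n+1}-1/s_n|<\infty$. The weights $\alpha_n$ of any regular control sequences are slowly changing.

**Theorem 3.1.** *Consider an instance, an integer $k\ge0$, slowly changing weights $a_n$, and a sequence*
$$y_{n+1}=a_nf(y_n)+(1-a_n)V_ny_n,\qquad V_n\in\mathcal W_k. \tag{3.1}$$
*Suppose that $\|y_n-z\|=O(a_n^r)$ for some $r\in(0,1]$. Then, for every $m\ge1$, all regular control sequences and every starting point,*
$$\|x_n^{(m)}-z\|=O\big(\alpha_n^{r/(4-2r)}\big).$$
*If the instance is affine, then $\|x_n^{(m)}-z\|=O(\alpha_n^{r/2})$.*

*Proof.* Translate so that $z=0$. Put $v=f(0)$, $U=ST^m$, $E=E_U$ and $x_n=x_n^{(m)}$. Fix a ball $\mathcal B$ containing all $x_n$.

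*Step 1. A block of indices on which $a_n\asymp t$.* Let $b\ge1$ bound $|1/s_{n+1}-1/s_n|$. For small $t>0$, let $N$ be the first index with $1/s_N\ge2/t$, and let $L=\lfloor1/(bt)\rfloor$. Then $1/t\le1/s_n\le4/t$ for $N\le n\le N+L$. Thus there is $t_*\in(0,1)$ such that, for $0<t\le t_*$ and these $n$,
$$a_n\asymp t,\qquad\|y_n\|\le Ct^r,\qquad L\asymp1/t,\qquad\sum_{i=N}^{N+L-1}a_i\asymp1. \tag{3.2}$$

*Step 2. A source condition.* Let $x\in\mathcal B$ and $w=x/2$. By Lemma 2.4,
$$\langle w-V_nw,w\rangle\le CE(x),\qquad\|w-V_nw\|\le C\sqrt{E(x)},$$
uniformly in $n$. We have $y_{n+1}-w=u+u'$, where
$$u=(1-a_n)(V_ny_n-V_nw),\qquad u'=a_n(f(y_n)-w)-(1-a_n)(w-V_nw).$$
For $N\le n<N+L$, the estimates (3.2) give
$$\|u\|^2\le(1-a_n)^2\|y_n-w\|^2\le\|y_n-w\|^2-2a_n\|w\|^2+Ct^{1+r}$$
and
$$\langle u',y_{n+1}-w\rangle\le a_n\big(\|w\|^2-\langle v,w\rangle\big)+C\big(t^{1+r}+E(x)+t^r\sqrt{E(x)}\big).$$
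Since $\|u+u'\|^2\le\|u\|^2+2\langle u',u+u'\rangle$, it follows that
$$a_n\langle v,x\rangle\le\|y_n-w\|^2-\|y_{n+1}-w\|^2+C\big(t^{1+r}+E(x)+t^r\sqrt{E(x)}\big).$$
Sum over the block. The telescoping part is at most $Ct^r$, so
$$\langle v,x\rangle\le C\big(t^r+t^{-1}E(x)+t^{r-1}\sqrt{E(x)}\big),\qquad0<t\le t_*.$$
The function $E$ is bounded on $\mathcal B$. We may therefore take $t=c\sqrt{E(x)}$ with a fixed small $c$, or let $t\to0$ if $E(x)=0$. As $r\le1$, this yields
$$\langle v,x\rangle\le CE(x)^{r/2},\qquad x\in\mathcal B. \tag{3.3}$$

*Step 3. The rate.* Write
$$x_{n+1}=x_n-\gamma_n(x_n-Ux_n)+\alpha_n(f(x_n)-x_n).$$
By (2.2) and the contraction property,
$$\|x_n-\gamma_n(x_n-Ux_n)\|^2\le\|x_n\|^2-2\gamma_n(1-\gamma_n)E(x_n),$$
$$\langle f(x_n)-x_n,x_n\rangle\le\langle v,x_n\rangle-\mu\|x_n\|^2.$$
The remaining terms in the expansion of $\|x_{n+1}\|^2$ are at most $C\alpha_n\sqrt{E(x_n)}+C\alpha_n^2$. Since $\liminf_n\gamma_n(1-\gamma_n)>0$, we obtain for large $n$
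$$\|x_{n+1}\|^2\le(1-2\mu\alpha_n)\|x_n\|^2+2\alpha_n\langle v,x_n\rangle-cE(x_n)+C\alpha_n^2. \tag{3.4}$$
By (3.3) and Young's inequality, $2\alpha_n\langle v,x_n\rangle\le cE(x_n)+C\alpha_n^{2/(2-r)}$, with the same $c$. Hence
$$\|x_{n+1}\|^2\le(1-2\mu\alpha_n)\|x_n\|^2+C\alpha_n^{1+r/(2-r)}.$$
Lemma 2.3(b) gives $\|x_n\|^2=O(\alpha_n^{r/(2-r)})$, which is the first assertion.

*Step 4. Affine instances.* Now each $V_n$ is linear. Its adjoint is nonexpansive, so
$$\|(I-V_n^*)x\|^2\le2E_{V_n}(x)=8E_{V_n}(x/2)\le CE(x).$$
By (3.1),
$$a_nv=y_{n+1}-y_n+a_n\big(y_n-f(y_n)+v\big)+(1-a_n)(I-V_n)y_n.$$
Take the inner product with $x$ and sum over the block of Step 1. The result is
$$\langle v,x\rangle\le C\big(t^r\|x\|+t^{r-1}\sqrt{E(x)}\big).$$
With $x=x_n$ and $t=\sqrt{\alpha_n}$, Young's inequality and (3.4) give
$$\|x_{n+1}\|^2\le(1-\tfrac32\mu\alpha_n)\|x_n\|^2+C\alpha_n^{1+r}.$$
Lemma 2.3(b) finishes the proof. □

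The next theorem shows that the whole loss allowed by Theorem 3.1 can be caused by adding or removing a single step.

**Theorem 3.2.** *Let $m\ge1$ and $0<r<1$. There is an instance in a separable Hilbert space, with $M=0$, $A$ linear and $f$ constant, such that for all regular control sequences and all starting points:*

(a) *for every $j\ge1$ with $j\ne m$, the error $\|x_n^{(j)}-z\|$ has exact rate $\alpha_n^r$;*

(b) *the error $\|x_n^{(m)}-z\|$ has exact rate $\alpha_n^{r/(4-2r)}$.*

*There is also such an instance which is affine, with $r/2$ in place of $r/(4-2r)$. If the limit in* (iv) *is zero, each error is bounded above and below by constant multiples of its rate for all large $n$.*

*Proof.* The mapping $T$ will rotate the component of frequency $\theta$ through an angle of order $\theta$ and damp it by an amount of order $\theta^2$. The mapping $S$ will undo the rotation of exactly $m$ steps.

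*Step 1. The operator $A$.* Let $\sigma>0$ and let $d\nu=\sigma\,d\theta/\theta$ on $(0,1)$. Let $X=L^2(\nu;\mathbb C)$, with the real inner product $\operatorname{Re}\int x\bar y\,d\nu$. The function $\eta(\theta)=\theta^\sigma$ satisfies $\|\eta\|^2=\frac12$.

Let $A$ be multiplication by
$$a(\theta)=\frac{i\theta}{\alpha(1+i\theta)}.$$
Since $\operatorname{Re}a=\alpha|a|^2$, the operator $A$ is $\alpha$-inverse-strongly monotone. With $M=0$, the mapping $T$ is multiplication by $\tau=1-\lambda a$, and
$$|\tau|^2=1-\lambda(2\alpha-\lambda)|a|^2,\qquad\tau=1-i\lambda\theta/\alpha+O(\theta^2).$$

Fix $j\ge1$ and put $\ell=\bar\tau^m\tau^j$. Set $k_j=2$ if $j=m$, and $k_j=1$ otherwise. The preceding formulas, and the inequality $|\ell|<1$ on $(0,1]$, show that $|1-\ell|\asymp\theta^{k_j}$.

For $0<t\le\frac12$ define $d_t=1-(1-t)\ell=t+(1-t)(1-\ell)$. Since $\operatorname{Re}(1-\ell)\ge0$,
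$$\operatorname{Re}d_t\ge t,\qquad|d_t|\asymp t+\theta^{k_j},\qquad|d_t-d_s|\le|t-s|. \tag{3.5}$$

*Step 2. The affine instance.* Take $H=X$, $S=(T^*)^m$ and $f\equiv\eta$. The Browder curve of $ST^j$ is $\xi(t)=t\eta/d_t$. By (3.5),
$$|t/d_t-s/d_s|\le2|t-s|/|d_t|,$$
so the curve is $2$-regular. Moreover,
$$\|\xi(t)\|^2\asymp\int_0^1\frac{t^2\theta^{2\sigma}}{(t+\theta^{k_j})^2}\frac{d\theta}\theta.$$
Splitting the integral at $\theta=t^{1/k_j}$, we get, for $0<t\le\frac14$,
$$\|\xi(t)\|\asymp\begin{cases}t^{\sigma/k_j},&\sigma<k_j,\\ t\sqrt{\log(1/t)},&\sigma=k_j,\\ t,&\sigma>k_j.\end{cases} \tag{3.6}$$
The affine assertion follows from Lemma 2.5 with $\sigma=r$.

*Step 3. The nonlinear instance.* Take $\sigma=r/(2-r)\in(0,1)$, so that $r=2\sigma/(1+\sigma)$. Let $H=\mathbb R\times X$, extend $A$ by zero on the first factor, and let $f\equiv v=(1,0)$. Define
$$\phi(\theta)=\theta^{1+\sigma},\qquad q_p=\eta\min\{p,\phi\}\quad(p\ge0),$$
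$$D=\{(p,-q)\in H:\ p\ge0,\ q\text{ real-valued},\ 0\le q\le q_p\text{ a.e.}\}.$$
The set $D$ is closed and convex, because $q_p$ is pointwise continuous and concave in $p$. Put
$$w^*=(\tfrac12,\eta),\qquad Qy=y-P_D(y-w^*),\qquad S=Q\,(T^*)^m.$$
Since $I-P_D$ is nonexpansive, so are $Q$ and $S$.

Suppose that $0\le p\le1$ and that $\omega\in X$ satisfies $0\le\operatorname{Re}\omega\le\eta$. Put
$$h=\frac12-\int_{\{\phi>p\}}\eta(\eta-\operatorname{Re}\omega)\,d\nu=\frac{p^r}2+\int_{\{\phi>p\}}\eta\operatorname{Re}\omega\,d\nu. \tag{3.7}$$
The second equality uses $\int_{\{\phi\le p\}}\eta^2\,d\nu=p^r/2$. We claim that
$$Q\big((h,\omega)+(p,-q_p)\big)=(h,\omega). \tag{3.8}$$
Indeed, every $(\tilde p,-\tilde q)\in D$ satisfies $\tilde q-q_p\le(\tilde p-p)\eta\mathbf 1_{\{\phi>p\}}$. Therefore, by (3.7),
$$\big\langle(h,\omega)-w^*,\ (\tilde p,-\tilde q)-(p,-q_p)\big\rangle=(h-\tfrac12)(\tilde p-p)+\int(\eta-\operatorname{Re}\omega)(\tilde q-q_p)\,d\nu\le0.$$
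This says that $(p,-q_p)$ is the projection of $(h,\omega)+(p,-q_p)-w^*$ onto $D$, which proves (3.8). Taking $p=0$ and $\omega=0$ gives $Q0=0$. Hence $0\in\Omega$.

*Step 4. The Browder curve of $ST^j$.* Let $0<t\le\frac12$. For $p\in[t/2,t]$ put $\omega=q_p/d_t$. By (3.5), $\operatorname{Re}\omega\ge0$ and $|\omega|\le\eta$. The number $h$ in (3.7) therefore lies in $[0,\frac12]$, and it depends continuously on $p$. By the intermediate value theorem, we can choose $p\in[t/2,t]$ with $p=t(1-h)$.

Denote the resulting objects by $p_t,\omega_t,h_t$, and put
$$w_t=(h_t,\omega_t),\qquad\xi(t)=tv+(1-t)w_t.$$
Then
$$(T^*)^mT^j\xi(t)-w_t=\big(t(1-h_t),\,-d_t\omega_t\big)=(p_t,-q_{p_t}).$$
By (3.8), $ST^j\xi(t)=w_t$. Thus $\xi$ is the Browder curve.

By (3.7), $t^r/4\le h_t\le t^r+\|\omega_t\|$. Consequently, with absolute constants,
$$\|\xi(t)\|\asymp t+h_t+\|\omega_t\|\asymp t^r+\|\omega_t\|. \tag{3.9}$$

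If $j\ne m$, then (3.5) gives $|\omega_t|\le C\min\{t\theta^{\sigma-1},\theta^{2\sigma}\}$. Split the integral at $\theta=t^{1/(1+\sigma)}$ and use $\sigma<1$. This gives $\|\omega_t\|\le Ct^r$.

If $j=m$, then $|\omega_t|\le t\eta/|d_t|$, so $\|\omega_t\|\le Ct^{\sigma/2}$ by (3.6). For the reverse inequality, let $t\le\frac14$ and $\sqrt t\le\theta\le2\sqrt t$. There $\phi\ge\theta^2\ge p_t$, and hence $|\omega_t|=p_t\eta/|d_t|\ge ct^{\sigma/2}$. This interval has $\nu$-measure $\sigma\log2$.

Since $\sigma/2<r$, we conclude that, for $0<t\le\frac14$,
$$\|\xi(t)\|\asymp\begin{cases}t^{2\sigma/(1+\sigma)},&j\ne m,\\ t^{\sigma/2},&j=m.\end{cases} \tag{3.10}$$

*Step 5. Regularity of the curve.* Let $t\le\frac14$ and $\delta=|s-t|/t\le\frac12$. We have
$$\xi(t)-\xi(s)=(t-s)(v-w_s)+(1-t)(w_t-w_s). \tag{3.11}$$
Here $\|v-w_s\|\le2$ and $\|w_t-w_s\|\le\|\xi(t)-\xi(s)\|$, so $\|w_t-w_s\|\le2\delta$. From $p_t=t(1-h_t)$ we get
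$$|p_s-p_t|\le3|s-t|\le6\delta p_t.$$

A nonnegative, nondecreasing, concave function $\chi$ on $[0,\infty)$ satisfies $|\chi(p')-\chi(p)|\le\chi(p)|p'-p|/p$ for $p>0$. Hence
$$|q_{p_s}-q_{p_t}|\le6\delta q_{p_t},\qquad|p_s^r-p_t^r|\le6\delta p_t^r.$$
By (3.5), $|d_s-d_t|\le\delta|d_t|$. It follows that $|\omega_s-\omega_t|\le14\delta|\omega_t|$ pointwise. The first formula in (3.7) then gives
$$|h_s-h_t|\le\|\omega_s-\omega_t\|+\tfrac12|p_s^r-p_t^r|\le14\delta\|\omega_t\|+6\delta h_t.$$
Substituting in (3.11) and using (3.9), we find that $\xi$ is $\Lambda$-regular with an absolute constant $\Lambda\ge2$.

Lemma 2.5 now shows that $z=0$, and it converts (3.10) into the asserted rates, because $\sigma/2=r/(4-2r)$. □

We can now describe every possible dependence of the order on the number of steps.

**Theorem 3.3.** *Fix regular control sequences. Let $\{r_m\}_{m\ge1}\subset[0,1]$, and put $\underline r=\inf_mr_m$ and $\overline r=\sup_mr_m$. There is an instance on which the $m$-step scheme has order $r_m$ for every $m$ if and only if*
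$$\overline r\le\frac{4\underline r}{1+2\underline r}. \tag{3.12}$$
*There is an affine instance with this property if and only if*
$$\overline r\le2\underline r. \tag{3.13}$$
*In both cases one can take $H$ separable, $M=0$, $A$ linear and $f$ constant.*

*Proof. Necessity.* The $j$-step scheme has the form (3.1), with $a_n=\alpha_n$ and
$$V_n=\frac{\beta_nI+\gamma_nST^j}{1-\alpha_n}\in\mathcal W_{j+1}.$$
Applying Theorem 3.1 for every $0<r<r_j$, we get $r_m\ge r_j/(4-2r_j)$ for all $j$ and $m$. This is (3.12). In the affine case we get $r_m\ge r_j/2$, which is (3.13).

*Sufficiency.* We use orthogonal sums of the instances constructed in the proof of Theorem 3.2, which we call blocks. A block can be scaled by $\varepsilon>0$: replace $S$ by $x\mapsto\varepsilon S(x/\varepsilon)$ and multiply the constant value of $f$ by $\varepsilon$. This multiplies each Browder curve by $\varepsilon$.

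In every block $S0=0$, and the value of $f$ has norm at most $1$. Hence an orthogonal sum with scaling factors $\varepsilon_m\le2^{-m}$ is again an instance. Its Browder curves are the sums of those of the blocks. They are $\Lambda$-regular, since $\Lambda$ is absolute.

Suppose first that $\underline r>0$. For each $m$, choose a block with exceptional index $m$ and $\sigma=2r_m$. Use the affine block if (3.13) is assumed or if $r_m\ge\frac12$. Otherwise use the nonlinear block. Let $\xi_{m,j}$ be the Browder curve of $ST^j$ in this block. By (3.6), (3.10) and the assumed inequality, for $0<t\le\frac14$,
$$c_mt^{r_m}\le\|\xi_{m,m}(t)\|\le C_{m,m}t^{r_m}\log\tfrac1t,\qquad\|\xi_{m,j}(t)\|\le C_{m,j}t^{\overline r}\log\tfrac1t\quad(j\ne m).$$
Choose $\varepsilon_m=2^{-m}/\max\{1,C_{m,1},\dots,C_{m,m}\}$. Then $\sum_m\varepsilon_mC_{m,j}<\infty$ for every $j$. The Browder curve $\xi_j$ of $ST^j$ in the sum therefore satisfies
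$$ct^{r_j}\le\|\xi_j(t)\|\le Ct^{r_j}\log\tfrac1t.$$
By Lemma 2.5(a) and (b), the $j$-step scheme has order $r_j$.

If $\underline r=0$, either condition forces all $r_m$ to vanish. Take the sum of the affine blocks with exceptional index $1$, $\sigma=1/i$ and scaling factor $2^{-i}$, for $i\ge1$. For each $j$, dominated convergence gives $\xi_j(t)\to0$, while (3.6) gives $\|\xi_j(t)\|\ge c_{i,j}t^{1/i}$ for every $i$. By Lemma 2.5(b), the order is $0$. □

**Corollary 3.4.** *Suppose that, for regular control sequences, the two-step scheme of* [11] *has order $r_2$ on an instance. If a scheme* (3.1) *with slowly changing weights has error $O(a_n^r)$ on that instance, where $0<r\le1$, then*
$$r\le\frac{4r_2}{1+2r_2}.$$
*For each value $r_2\in(0,\frac12)$, the one-step scheme attains equality on some instance.*

*Proof.* Apply Theorems 3.1 and 3.2 with $m=2$. □

In particular, no scheme (3.1) with slowly changing weights turns order zero into a positive order. The class (3.1) allows variable step sizes and any fixed number of inner stages of Mann or Ishikawa type. It does not include inertial terms or hybrid projections.

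## 4. Applications

We first specialize to harmonic weights.

**Corollary 4.1.** *Let $f$ be constant, $\alpha_n=1/(n+2)$ and $\beta_n=\frac12$.*

(a) *If one of the two schemes of* [11] *has error $O(n^{-1/2})$ on an instance, then the other has error $O(n^{-1/6})$. In neither direction can this be improved to $o(n^{-1/6})$.*

(b) *There is an instance on which the scheme* (1.2), *with $x_0$ equal to the value of $f$, has error $O(n^{-1/2})$, while the error of the two-step scheme has exact rate $n^{-1/6}$.*

*Proof.* The control sequences are regular for $\rho=0$. Part (a) follows from Theorems 3.1 and 3.2 with $r=\frac12$ and $m\in\{1,2\}$. For (b), take the nonlinear instance with $m=2$, and apply Lemma 2.5(a) with $\beta_n=0$ to the curve (3.10) for $j=1$. □

On the instance in (b), the scheme (1.2) stays within $\varepsilon$ of the solution after $O(\varepsilon^{-2})$ iterations. For the two-step scheme, the corresponding number of iterations is not $o(\varepsilon^{-6})$.

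Next we turn to the special cases (I) and (II). Below, $K$ is a nonempty closed convex subset of $H$, $S:K\to K$ is nonexpansive, $f:K\to K$ is a $\rho$-contraction, and $x_0\in K$.

**Theorem 4.2.** *Fix $\lambda\in(0,2\alpha)$ and regular control sequences. Let $H,K,S,f$ and the $\alpha$-inverse-strongly monotone mapping $A:K\to H$ vary subject to $F(S)\cap VI(K,A)\ne\emptyset$. The sequences of orders $\{r_m\}$ of the schemes*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS\big(P_K(I-\lambda A)\big)^mx_n$$
*are exactly the sequences in $[0,1]$ that satisfy* (3.12).

*Proof.* The mapping $I-2\alpha A$ is nonexpansive on $K$. By the Kirszbraun–Valentine theorem (see [2]), it has a nonexpansive extension to $H$. This gives an $\alpha$-inverse-strongly monotone extension of $A$. Extend $S$ and $f$ by composing them with $P_K$, and let $M$ be the normal cone of $K$. Neither the iterates nor the common solution set change, so Theorem 3.3 gives necessity. Its examples give sufficiency with $K=H$. □

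**Theorem 4.3.** *Fix $k\in[0,1)$, $\lambda\in(0,1-k)$ and regular control sequences. Let $H,K,S,f$ and the $k$-strict pseudocontraction $R:K\to K$ vary subject to $F(S)\cap F(R)\ne\emptyset$. The sequences of orders $\{r_m\}$ of the schemes*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS\big((1-\lambda)I+\lambda R\big)^mx_n$$
*are exactly the sequences in $[0,1]$ that satisfy* (3.12).

*Proof.* Put $A=I-R$. The defining inequality
$$\|Rx-Ry\|^2\le\|x-y\|^2+k\|Ax-Ay\|^2$$
is equivalent to $A$ being $\frac{1-k}2$-inverse-strongly monotone. Since $R$ maps $K$ into itself, $VI(K,A)=F(R)$ and $P_K(I-\lambda A)=(1-\lambda)I+\lambda R$ on $K$. Necessity therefore follows from Theorem 4.2. For sufficiency, take the examples of Theorem 3.3 with $\alpha=\frac{1-k}2$, $K=H$ and $R=I-A$. □

## References

[1] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451, 2026.

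[2] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] V. Berinde, *Picard iteration converges faster than Mann iteration for a class of quasi-contractive operators*, Fixed Point Theory Appl., **2004**(2004), 97-105.

[4] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24**(1967), 82-90.

[5] K.L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., **25**(1954), 463-483.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[7] B. Hofmann, B. Kaltenbacher, E. Resmerita, *Lavrentiev's regularization method in Hilbert spaces revisited*, Inverse Probl. Imaging, **10**(2016), 741-764.

[8] U. Kohlenbach, P. Pinto, *Quantitative translations for viscosity approximation methods in hyperbolic spaces*, J. Math. Anal. Appl., **507**(2022), 125823.

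[9] P.-L. Lions, *Approximation de points fixes de contractions*, C. R. Acad. Sci. Paris Sér. A, **284**(1977), 1357-1359.

[10] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[11] N. Petrot, R. Wangkeeree, P. Kumam, *A viscosity approximation method of common solutions for quasi variational inclusion and fixed point problems*, Fixed Point Theory, **12**(2011), no. 1, 165-178.

[12] R. Plato, *Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems*, SIAM J. Numer. Anal., **55**(2017), 1315-1329.

[13] R. Plato, P. Mathé, B. Hofmann, *Optimal rates for Lavrentiev regularization with adjoint source conditions*, Math. Comp., **87**(2018), 785-801.

[14] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27**(2017), 640-660.

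[15] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325**(2007), 342-352.

[16] W. Takahashi, M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl., **118**(2003), 417-428.

[17] Y. Yao, J.-C. Yao, *On modified iterative method for nonexpansive mappings and monotone mappings*, Appl. Math. Comput., **186**(2007), 1551-1558.

[18] S.-S. Zhang, J.H.W. Lee, C.K. Chan, *Algorithms of common solutions to quasi variational inclusion and fixed point problems*, Appl. Math. Mech. (Engl. Ed.), **29**(2008), 571-581.
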